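# THE LIMITS OF LEARNING LINEAR FUNCTIONS BY REDUCTION TO WEIGHTED AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Littlestone, Long and Warmuth learn linear functions on-line by transforming them into weighted averages and applying a multiplicative update. We determine the worst case cost of this method. For large $d$ and $1\le\ell\le d$, we construct a class of $[-1,1]$-valued linear functions on a finite subset of $\mathbf R^d$ that can be learned with sum of squared errors $\ell+2N$, where $N$ is the noise. On this class their algorithm, with its parameter fixed, has noise-free loss $\Omega(\sqrt{\ell d})$ after every transformation of the instances. Conversely, every class with these learning guarantees has a transformation, possibly very large, that gives loss $O(\sqrt{\ell d}+N)$. Up to a factor of $\log d$, the lower bound extends to the matrix exponentiated gradient algorithm with bounded matrix features and bounded learning rates.

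**Key words.** On-line learning; linear functions; worst-case loss bounds; reductions; multiplicative updates.

**Subject classifications.** 68T05, 68Q32.

## 1. Introduction

Suppose that an advisor who combines economic forecasts may also choose the forecasters. Before the first year she assembles a panel, as large as she likes, in which each member is a fixed rule for turning the raw data into a bounded forecast. From then on she predicts with a weighted average and reweights the members multiplicatively. Can she always choose the panel so that she does about as well as the best forecasting method? We show that she cannot, and we find the size of the worst shortfall.

More formally, in trial $t$ a learner receives an instance, makes a prediction $\lambda_t$, and is told a response $\rho_t$. Its loss is $\sum_t(\lambda_t-\rho_t)^2$. The noise $N$ is the loss of a hidden function from a known class. Littlestone, Long & Warmuth (1995), cited below as LLW, gave an algorithm $A_\delta$, the *E-rule*, for weighted averages of $n$ variables. Its loss is $O(\ln n-\kappa+N)$ when the hidden weights have entropy at least $\kappa$. They reached other classes by *$\alpha$-reductions*, which transform the instances and scale the predictions by $\alpha$. The resulting bound is $O(\alpha^2(\ln n-\kappa)+N)$. They proved this optimal for coefficient vectors of bounded 1-norm, and left its optimality open for classes obtained by adding derived variables.

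We ask how good the *best* reduction is. Consider classes of linear functions on a finite subset of $\mathbf R^d$, with values in $[-1,1]$, that some algorithm learns with loss $\ell+2N$, where $1\le\ell\le d$. Every such class has a reduction with $\alpha^2(\ln n-\kappa)=O(\sqrt{\ell d})$. Our main result is that, for all large $d$, some such class has no reduction with a smaller order of growth. In particular, a convex class can be learnable with constant loss although every reduction to weighted averages costs $\Omega(\sqrt d)$.

This is not a weakness of the analysis. For fixed $\delta$, the lower bound holds for the actual loss of $A_\delta$, with any instance transformation and any initial weights. It also holds for the exponentiated gradient algorithm of Kivinen & Warmuth (1997) with bounded learning rates. The matrix version of that algorithm (Tsuda *et al.* 2005) can be exponentially better than the E-rule on particular classes. On our class, with bounded features and learning rates, it still has loss $\Omega(\sqrt{\ell d}/\log d)$.

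The Hadamard lower bound of LLW concerns additive algorithms such as the Widrow-Hoff rule, and Warmuth & Vishwanathan (2005) extended it to arbitrary instance transformations. Those examples are easy for the E-rule. The closest lower bounds we know for multiplicative algorithms are implicit in work on one-way communication. Feldman & Xiao (2015), using a bound of Aaronson (2005), showed that the lines of a finite plane have mistake bound 2 but unbounded one-way communication complexity. This gives a gap that is logarithmic in the dimension. The matching problem of Gavinsky *et al.* (2008) gives a gap of $d^{1/4}$ against $\log d$, but it is easy for the matrix algorithm. Andoni *et al.* (2023) study the communication problem for symmetric norms. Our example has a polynomial gap for both kinds of algorithm, and its exponent is the largest possible.

The example is a random matrix of rank at most $k^2$ with exponentially many rows (targets) and columns (instances). Most entries are of order $1/\sqrt k$, and a rare few are of constant order. A small submatrix contains few large entries, so an on-line learner is seldom surprised. A fixed panel, however, must account for the large entries of a row all at once, and this takes $\Omega(k)$ bits of information about the row.

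## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\operatorname{avg}$ for a uniform average over an index and $\mathbf E$ for an expectation. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_1$ the trace norm and $\preceq$ the semidefinite order.

Let $X$ be a finite set and $\mathcal F$ a class of functions from $X$ to $[-1,1]$. Responses lie in $[-1,1]$. Let $L_B(\mathcal F,N)$ be the supremum of the loss of algorithm $B$ over finite sequences on which some $f\in\mathcal F$ has loss at most $N$. We call $\mathcal F$ *$\ell$-learnable* if some deterministic $B$, predicting in $[-1,1]$, has $L_B(\mathcal F,N)\le\ell+2N$ for all $N\ge0$. We call $\mathcal F$ *linear in $d$ variables* if $X\subset\mathbf R^d$ and each $f$ has the form $f(\vec x)=\vec w\cdot\vec x$.

A *density matrix* is a positive semidefinite matrix of trace 1. The relative entropy is $I(\mu\|\omega)=\operatorname{tr}\mu(\ln\mu-\ln\omega)$. We identify diagonal density matrices with weight vectors.

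A *transformation* consists of numbers $\alpha>0$ and $b$, and a map $\phi$ from $X$ to $n\times n$ Hermitian matrices with $0\preceq\phi(x)\preceq\mathrm{Id}$. A *representation* of $\mathcal F$ is a transformation together with density matrices $\omega$ and $\mu_f$, $f\in\mathcal F$. Its *error* and *cost* are
$$\sup_{f,x}\big|\alpha\operatorname{tr}(\mu_f\phi(x))+b-f(x)\big|\qquad\text{and}\qquad\alpha^2\sup_f I(\mu_f\|\omega).$$
It is *diagonal* if all the matrices are diagonal. An $\alpha$-reduction to weighted averages of entropy at least $\kappa$ is a diagonal representation with error 0 and uniform $\omega$. Its cost is at most $\alpha^2(\ln n-\kappa)$.

To run an algorithm after a transformation, we feed it $\phi(x)$ and $(\rho-b)/\alpha$, and convert its prediction $\lambda$ to $\alpha\lambda+b$. For $A_\delta$, the map $\phi$ must be diagonal and the transformed responses must lie in $[0,1]$. The *matrix rule* starts from a positive definite density matrix $V_1$, predicts $\lambda_t=\operatorname{tr}(V_t\phi(x_t))$, and sets
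$$V_{t+1}=Z_t^{-1}\exp\big(\ln V_t+\eta_t(\rho_t-\lambda_t)\phi(x_t)\big).$$
Here $\rho_t$ is the transformed response, $\eta_t\ge0$ is the learning rate, and $Z_t$ normalizes the trace. The diagonal case is the exponentiated gradient algorithm.

We use the following known results.

LEMMA 2.1. (LLW, Theorems 3.2 and 4.1) *After an $\alpha$-reduction to weighted averages of $n$ variables with entropy at least $\kappa$, the loss of $A_{1/\sqrt2}$ is at most $5.83(\alpha^2(\ln n-\kappa)+N)$.*

LEMMA 2.2. (KIEFER & WOLFOWITZ 1960) *If a finite set $X$ spans $\mathbf R^d$, there is a distribution $P$ on $X$ such that $\Sigma=\mathbf E_P\,\vec x\vec x^\top$ is invertible and $\vec x^\top\Sigma^{-1}\vec x\le d$ on $X$.*

LEMMA 2.3. (BOUCHERON *et al.* 2013, Theorem 6.7) *Let $F$ be a function of independent uniform signs, and let $F^a$ be its value with the $a$th sign flipped. If always $\sum_a(F-F^a)_+^2\le v$, then $\Pr(F>\mathbf EF+y)\le e^{-y^2/(2v)}$ for $y>0$. For a convex $\Lambda$-Lipschitz $F$ one may take $v=4\Lambda^2$.*

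LEMMA 2.4. (VERSHYNIN 2018, Theorem 4.4.5) *An $r\times s$ matrix of independent uniform signs has norm at most $C(\sqrt r+\sqrt s+y)$ with probability at least $1-2e^{-y^2}$.*

LEMMA 2.5. (JAIN *et al.* 2009) *For each $\epsilon>0$ there is $C_\epsilon$ such that, for density matrices $\sigma,\omega$ with $I(\sigma\|\omega)<\infty$, some density matrix $\tau$ satisfies $\|\sigma-\tau\|_1\le\epsilon$ and $\tau\preceq e^{C_\epsilon(I(\sigma\|\omega)+1)}\omega$.*

The last lemma is the superadditivity of mutual information over independent variables. It follows from the chain rule and strong subadditivity (see Wilde 2017).

LEMMA 2.6. *Let density matrices $\mu_{\mathbf i}$ be indexed by $\mathbf i\in\{1,\dots,R\}^m$. Let $\bar\mu$ be their average, and let $\mu^a_i$ be their average over the $\mathbf i$ with $i_a=i$. Then, for every density matrix $\omega$,*
$$\sum_{a=1}^m\operatorname{avg}_iI(\mu^a_i\|\bar\mu)\le\operatorname{avg}_{\mathbf i}I(\mu_{\mathbf i}\|\omega).$$

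## 3. What transformations can achieve

We first allow an infinite panel. Say that $\mathcal F$ is an *$(a,D)$-mixture* if there are a probability space with measure $\omega$, functions $h_y:X\to[-a,a]$ indexed measurably by its points, and probability measures $\mu_f$ such that
$$f(x)=\int h_y(x)\,d\mu_f(y),\qquad I(\mu_f\|\omega)\le D.$$
Taking product measures shows that sums of functions from an $(a,D)$-mixture and an $(a',D')$-mixture form an $(a+a',D+D')$-mixture.

LEMMA 3.1. *An $(a,D)$-mixture has a $2a$-reduction with $\ln n-\kappa\le D+\ln2$.*

PROOF. Given $y$, draw $z\in\{0,1\}^X$ with independent coordinates of means $(h_y(x)+a)/(2a)$. This carries $\omega$ and $\mu_f$ to distributions $\omega'$ and $\mu'_f$ on $\{0,1\}^X$, and it does not increase relative entropy. Make $n_z=\lceil2^{|X|}\omega'(z)\rceil$ copies of the variable $x\mapsto z_x$, and divide the weight $\mu'_f(z)$ equally among them. Take $\alpha=2a$ and $b=-a$. Since $n=\sum_z n_z\le2^{|X|+1}$, the entropy of these weights falls short of $\ln n$ by
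$$\sum_z\mu'_f(z)\ln\frac{n\mu'_f(z)}{n_z}\le I(\mu'_f\|\omega')+\ln2.\qquad\square$$

The next lemma combines the random features of Rahimi & Recht (2007) with a Fourier inversion in the manner of Krivine (1979). Van der Hoeven *et al.* (2018) obtain gradient descent from a Gaussian prior, but with unbounded features.

LEMMA 3.2. *Suppose that $\|\vec x\|_2\le1$ on $X$. The functions $\vec w\cdot\vec x$ that have $\|\vec w\|_2\le r$ and are bounded by 1 on $X$ form a $(C,Cr^2)$-mixture.*

PROOF. Fix a smooth odd $2\pi$-periodic function that equals $z$ for $|z|\le1$. Write it as $\sum_{j\ge1}\beta_j\sin jz$, and put $\beta=\sum_j|\beta_j|$. Let $s$ equal $j\operatorname{sign}\beta_j$ with probability $|\beta_j|/\beta$. By smoothness, $\beta$ and $\mathbf Es^2$ are finite.

Let $\omega$ be the law of a standard Gaussian vector $\vec\gamma$, let $\mu_{\vec w}$ be the law of $\vec\gamma+s\vec w$, and set
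$$h_{\vec y}(\vec x)=\beta e^{\|\vec x\|_2^2/2}\sin(\vec y\cdot\vec x).$$
The mean of $h_{\vec y}(\vec x)$ under $\mu_{\vec w}$ is $\beta\,\mathbf E\sin(s\,\vec w\cdot\vec x)=\vec w\cdot\vec x$. By convexity, $I(\mu_{\vec w}\|\omega)\le r^2\mathbf Es^2/2$. □

THEOREM 3.3. *Let $1\le\ell\le d$, and let $\mathcal F$ be $\ell$-learnable and linear in $d$ variables. Then $\mathcal F$ has an $\alpha$-reduction with $\alpha\le C$ and $\ln n-\kappa\le C\sqrt{\ell d}$, after which $A_{1/\sqrt2}$ has loss at most $C(\sqrt{\ell d}+N)$.*

PROOF. Restrict to the span of $X$, and take $P$ and $\Sigma$ from Lemma 2.2. Let $\|\cdot\|_P$ be the norm of $L_2(P)$. Put $m=\lceil\sqrt{\ell d}\rceil$ and $\sigma^2=\ell/m$. We first use the learning algorithm $B$ to cover $\mathcal F$.

Draw $\vec x_1,\dots,\vec x_m$ independently from $P$. For $f\in\mathcal F$, run $B$ with responses $\rho_t=\lambda_t+\sigma q_t$, where $q_t$ is $(f(\vec x_t)-\lambda_t)/\sigma$ rounded toward zero. The noise is at most $m\sigma^2=\ell$, so the loss is at most $3\ell$. Hence
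$$\sum_tq_t^2\le3m,\qquad\sum_t(f(\vec x_t)-\lambda_t)^2\le\sigma^2\sum_t(|q_t|+1)^2\le8m\sigma^2.$$
Let $g$ be the average of the $m$ functions with which $B$ predicts. It is determined by the sample and $\vec q$. By convexity $\mathbf E\|g-f\|_P^2\le8\sigma^2$, so $\|g-f\|_P\le4\sigma$ with probability at least $1/2$.

Consider a finite subset of $\mathcal F$ whose distances exceed $8\sigma$. For some sample, at least half of its members are within $4\sigma$ of their $g$. These members have distinct vectors $\vec q$. The number of possible $\vec q$ is at most $e^{3m}(\sum_{z\in\mathbf Z}e^{-z^2})^m\le e^{4m}$. A maximal such subset $\mathcal F_0$ therefore has at most $2e^{4m}$ members, and every $f$ is within $8\sigma$ of some $f_0\in\mathcal F_0$.

With a uniform prior, $\mathcal F_0$ is a $(1,4m+1)$-mixture. The difference $f-f_0$ is bounded by 2. If its coefficient vector is $\vec w$, then
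$$(f-f_0)(\vec x)=\big(\sqrt d\,\Sigma^{1/2}\vec w\big)\cdot\big(\Sigma^{-1/2}\vec x/\sqrt d\big).$$
The second vector has length at most 1, and the first has squared length at most $64\sigma^2d\le64m$. By Lemma 3.2, applied to $(f-f_0)/2$, the differences form a $(C,Cm)$-mixture. Thus $\mathcal F$ is a $(C,Cm)$-mixture. Apply Lemmas 3.1 and 2.1. □

Splitting a vector into a net point and a Euclidean remainder resembles the protocol of Raz (1999). Here the net comes from the learning algorithm.

**3.1. The Widrow-Hoff bound.** Suppose the coefficient vectors and instances have Euclidean lengths at most $c_0$ and $M_0$, and the responses are at most $c_0M_0$ in absolute value. After rescaling, Lemmas 3.1 and 3.2 give a reduction with $\alpha=O(c_0M_0)$ and $\ln n-\kappa=O(1)$. So on any finite instance set, a transformed E-rule attains the Widrow-Hoff bound $O(c_0^2M_0^2+N)$. The entropy term in the bound of LLW is essential here, since $n$ is very large.

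## 4. The basic construction

Let $k$ be a large integer, and put
$$R=\lceil e^{4k}\rceil,\qquad\theta=k^{-1/2},\qquad p=\lfloor k/(5\ln k)\rfloor.$$
For $T\subseteq\{1,\dots,k^2\}$ let $\chi_T(\vec u)=\prod_{a\in T}u_a$. Given $\vec u_1,\dots,\vec u_R$ and $\vec z_1,\dots,\vec z_{R^2}$ in $\{-1,1\}^{k^2}$, define
$$G_{ij}=\frac{\vec u_i\cdot\vec z_j}{C_0k^{3/2}},\qquad W(\vec u,\vec z)=\prod_a(1+\theta u_az_a)=\sum_T\theta^{|T|}\chi_T(\vec u)\chi_T(\vec z).$$
Write $W_{ij}=W(\vec u_i,\vec z_j)$, and let $\tilde W_{ij}$ be the part of the sum with $|T|>p$. The matrix $G$ will define the class. The nonnegative matrix $W$ emphasizes the large entries of $G$. It is the density of a correlated pair of sign vectors, as in the Gap-Hamming problem (Chakrabarti & Regev 2012).

LEMMA 4.1. *There is an absolute constant $C_0\ge1$ such that, with $\epsilon=1/(40C_0)$ and $c_1=\epsilon^2/128$, for all large $k$ the vectors can be chosen to satisfy the following.*

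*(a) For every set $S$ of at most $k$ rows and every set $J$ of columns, $\sum_{i\in S,j\in J}G_{ij}^2\le\max(|S|,|J|)$. In particular, $|G_{ij}|\le1$.*

*(b) $\operatorname{avg}_j|W_{ij}-1|\le3$ for all $i$, and $\operatorname{avg}_{i,j}(W_{ij}-1)G_{ij}\ge20\epsilon$.*

*(c) If $|S|\ge e^{-c_1k}R$, then $\operatorname{avg}_j|\operatorname{avg}_{i\in S}W_{ij}-1|\le\epsilon$.*

*(d) For nonempty $T$, both $|\operatorname{avg}_i\chi_T(\vec u_i)|$ and $|\operatorname{avg}_j\chi_T(\vec z_j)|$ are at most $e^{-k}$.*

*(e) For all numbers $y_j$, $\operatorname{avg}_i|\operatorname{avg}_j\tilde W_{ij}y_j|^2\le e^{-2p}\operatorname{avg}_j|y_j|^2$.*

PROOF. Choose the vectors independently and uniformly. We show that each property fails with probability $o(1)$ as $k\to\infty$.

(a) Let $U_S$ and $Z_J$ be the matrices whose rows are the $\vec u_i$, $i\in S$, and the $\vec z_j$, $j\in J$. There are at most $e^{5k^2}$ sets $S$ of size $k$. So Lemma 2.4 with $y=3k$ shows that, with probability $1-o(1)$, $\|U_S\|\le C_1k$ whenever $|S|\le k$. Fix such $\vec u_i$, and let $r=\max(|S|,|J|)$.

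As a function of $Z_J$, the quantity $\|U_SZ_J^\top\|_F$ is convex and $C_1k$-Lipschitz. Its mean is at most $k\sqrt{|S||J|}\le k^{3/2}\sqrt r$. By Lemma 2.3, it exceeds $(1+11C_1)k^{3/2}\sqrt r$ with probability at most $e^{-15kr}$. There are at most $R^{3r}\le e^{13kr}$ pairs of nonempty sets with a given $r$. Take $C_0=1+11C_1$ and sum over $r$.

(b) The coordinatewise products of $\vec u_i$ and $\vec z_j$ are uniform and pairwise independent. We have
$$\mathbf EW_{ij}=1,\qquad\mathbf EW_{ij}^2=(1+1/k)^{k^2}\le e^k,\qquad\mathbf E(W_{ij}-1)G_{ij}=1/C_0=40\epsilon.$$
Also $|G_{ij}|\le\sqrt k$ always. Chebyshev's inequality gives the second claim. With a union bound it also gives
$$|\operatorname{avg}_jW_{ij}-1|\le1/k\quad\text{for all }i,\tag{4.1}$$
except with probability $k^2e^k/R$. This implies the first claim.

(c) Fix $S$ of size $s\ge e^{-c_1k}R$. Let $F_S(\vec z)=\operatorname{avg}_{i\in S}W(\vec u_i,\vec z)$, and let $\Delta$ be the mean of $|F_S-1|$ over the whole cube. The second moment above gives $\mathbf E\Delta\le\sqrt{e^k/s}\le e^{-k}$.

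Now $\Delta$ is the maximum, over functions $h$ from the cube to $[-1,1]$, of $\operatorname{avg}_{i\in S}g_h(\vec u_i)$, where $g_h(\vec u)=\mathbf E_{\vec z}(W(\vec u,\vec z)-1)h(\vec z)$. Under the density $W(\vec u,\cdot)$, the variables $\psi_a=z_a/(1+\theta u_az_a)$ are independent, with mean 0 and variance $1/(1-\theta^2)\le2$. Flipping $u_a$ changes $g_h$ by $\pm2\theta$ times the mean of $\psi_ah$ under this density. By Bessel's inequality, the squares of these changes sum to at most $8/k$. Using the maximizing $h$, we see that Lemma 2.3 applies to $\Delta$ with $v=8/(ks)$. Therefore
$$\Pr(\Delta>e^{-k}+\epsilon/2)\le e^{-2c_1ks}.$$
There are at most $(eR/s)^s\le e^{(1+c_1k)s}$ sets of size $s$. So with probability $1-o(1)$, $\Delta\le e^{-k}+\epsilon/2$ for all the sets in question.

It remains to pass from the cube to the sampled columns. Write $|F_S-1|=2(1-F_S)_++(F_S-1)$. The function $(1-F_S)_+$ lies in $[0,1]$ and has mean $\Delta/2$ on the cube. By Hoeffding's inequality, its average over the columns is at most $\Delta/2+1/k$ for all $S$, except with probability $2^Re^{-2R^2/k^2}$. The average of $F_S-1$ is at most $1/k$ by (4.1). The total is at most $\Delta+3/k\le\epsilon$.

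(d) By Hoeffding's inequality, the failure probability is at most $2^{k^2+2}\exp(-e^{2k}/2)$.

(e) The fourth power of the norm of this averaging operator is at most
$$\operatorname{avg}_{i,i',j,j'}\tilde W_{ij}\tilde W_{i'j}\tilde W_{i'j'}\tilde W_{ij'}.$$
A term with $i\ne i'$ and $j\ne j'$ has mean $\sum_{|T|>p}\theta^{4|T|}\le\sum_{r>p}1/r!\le1/p!$. A term with exactly one coincidence has mean $(\mathbf E\tilde W_{ij}^2)^2\le e^{2k}$. A term with two has mean $\mathbf E\tilde W_{ij}^4\le\mathbf EW_{ij}^4\le e^{7k}$, because the coefficients $\theta^{|T|}$ are nonnegative. The whole average has mean at most
$$1/p!+2e^{2k}/R+e^{7k}/R^3=o(e^{-4p}).$$
Apply Markov's inequality. □

Fix such vectors. Let $\vec x_j=\vec z_j/(C_0k^{3/2})$, and let $K$ be the convex hull of the vectors $\pm\vec u_i$. Let $\mathcal G_k$ be the class of functions $\vec w\cdot\vec x$, $\vec w\in K$, on $\{\vec x_j\}$. We now use property (a) to show that $\mathcal G_k$ can be learned with constant loss.

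**4.1. Walks.** A *walk with $s$ rows* has finitely many steps and is driven by independent uniform signs $\xi_1,\xi_2,\dots$. Step $t$ specifies a real number $a_t$, a column $j_t$ and a set $S_t$ of rows, all determined by $\xi_1,\dots,\xi_{t-1}$. We require that the sets $S_t$ increase, that $|S_t|\le s$, and that $\sum_ta_t^2\le1$. Put
$$Y_i=\sum_{t:\,i\in S_t}\xi_ta_tG_{ij_t},$$
and let $\Gamma(s)$ be the supremum of $\mathbf E\max_i|Y_i|$ over such walks. The first lemma reduces the number of rows to its logarithm at a constant cost.

LEMMA 4.2. *For positive integers $s$ and $r\le k$,*
$$\Gamma(s)\le\Gamma(r)+4+\sqrt{2\ln(2s)/r}.$$

PROOF. Let $m_j(t)$ be the sum of $a_{t'}^2$ over the steps $t'\le t$ with $j_{t'}=j$. Put
$$w_j(t)=\min(r\,m_j(t),1),\qquad E_t=\Big\{i:\sum_jw_j(t)G_{ij}^2>1\Big\}.$$
The sets $E_t$ increase and are determined by $\xi_1,\dots,\xi_{t-1}$. The weights $w_j(t)$ lie in $[0,1]$ and sum to at most $r$. So they form a convex combination of indicators of sets of at most $r$ columns. By (a), $\sum_{i\in S}\sum_jw_j(t)G_{ij}^2\le r$ whenever $|S|=r$. Hence $|E_t|<r$.

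Split each $Y_i$ into three parts. The first consists of the steps with $i\in E_t$. These parts form a walk with row sets $S_t\cap E_t$, so their expected maximum is at most $\Gamma(r)$. For the other two parts, let $t^*$ be the last step at which $i\notin E_t$.

The second part consists of the steps with $i\notin E_t$ and $m_{j_t}(t)\le1/r$. Its squared coefficients sum to at most $\sum_jG_{ij}^2w_j(t^*)/r\le1/r$. Number the rows in their order of entry into $S_t$. This gives $s$ martingales $Y$, each satisfying $\mathbf Ee^{yY}\le e^{y^2/(2r)}$ for all real $y$. Their expected maximum absolute value is at most $\sqrt{2\ln(2s)/r}$.

The third part consists of the steps with $i\notin E_t$ and $m_{j_t}(t)>1/r$. Let $\Theta_j$ be the largest absolute partial sum of $\xi_ta_t$ over the steps with $j_t=j$. The steps of column $j$ that belong to the third part are consecutive among the steps of that column. They contribute at most $2|G_{ij}|\Theta_j$. A contributing column has $w_j(t^*)=1$, so the sum of $G_{ij}^2$ over these columns is at most 1. Thus, for every $i$, the third part is at most $2(\sum_j\Theta_j^2)^{1/2}$. Doob's inequality gives $\mathbf E\sum_j\Theta_j^2\le4$, so the expected maximum is at most 4. □

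When there are very few rows, we embed them in Euclidean space as they arrive.

LEMMA 4.3. *If $(10s+1)^{s^2}\le k$, then $\Gamma(s)\le9$.*

PROOF. First let $S$ be a fixed set of at most $k$ rows, and let $G_S$ be the corresponding submatrix. We use a decomposition going back to Varopoulos (1974). By (a), each submatrix of $G_S$ has a row or a column of length at most 1. Removing such rows and columns one at a time gives $G_S=G'+G''$, where the rows of $G'$ and the columns of $G''$ have length at most 1. For every $j$ and $\vec y\in\mathbf R^S$,
$$\Big(\sum_iy_iG_{ij}\Big)^2\le2\|G'^\top\vec y\|_2^2+2\|\vec y\|_2^2=\vec y^\top Q_0\vec y,\qquad Q_0=2G'G'^\top+2\,\mathrm{Id}.$$
The entries of $Q_0$ lie in $[-4,4]$. Round them toward zero to multiples of $1/s$, and add $\mathrm{Id}$ to obtain $Q_1$. On a principal submatrix of order at most $s$, the rounding error has norm at most 1. Each such submatrix $Q$ of $Q_1$ is therefore *admissible*, meaning that it is symmetric, its entries are multiples of $1/s$ in $[-5,5]$, and
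$$\Big(\sum_iy_iG_{ij}\Big)^2\le\vec y^\top Q\vec y\quad\text{for all }j\text{ and }\vec y.$$

Consider a game of $s$ rounds. In each round the first player names a new row of $G$, and the second player extends the current matrix by a row and a column. The second player wins if the matrix is always admissible. The game is finite, so one player has a winning strategy.

Suppose it is the first player. Against admissible play, the row named by that strategy is determined by the current matrix. The strategy can therefore name at most $(10s+1)^{s^2}\le k$ rows over all plays. Let $S$ be the set of these rows. Answering with submatrices of $Q_1$ defeats the strategy, a contradiction. So the second player has a winning strategy.

Apply it to the rows of a walk in their order of entry. The resulting matrices are positive semidefinite and extend one another. We can thus give each entering row a vector $\vec g_i\in\mathbf R^s$, never changed afterwards, so that the current matrix is the Gram matrix of these vectors. In particular $\|\vec g_i\|_2^2\le5$. By admissibility, there is a vector $\vec\zeta_t$ of length at most 1, determined by $\xi_1,\dots,\xi_{t-1}$, with $\vec g_i\cdot\vec\zeta_t=G_{ij_t}$ for all $i\in S_t$.

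Each $Y_i$ is the dot product of $\vec g_i$ with a difference of two partial sums of the martingale $\sum_t\xi_ta_t\vec\zeta_t$. By Doob's inequality, $\mathbf E\max_i|Y_i|\le4\sqrt5<9$. □

Apply Lemma 4.2 three times, with $r=k$, then $r=\lceil\ln k\rceil$, then $r=\lceil\ln\lceil\ln k\rceil\rceil$. For large $k$, Lemma 4.3 applies to the last value, and
$$\Gamma(R)\le9+(4+2)+(4+2)+(4+3)=28.\tag{4.2}$$

**4.2. The learning algorithm.** We turn (4.2) into an algorithm by the method of Pisier (1975), which Srebro *et al.* (2011) applied to on-line learning.

THEOREM 4.4. *For large $k$, the class $\{f/224:f\in\mathcal G_k\}$ is 1-learnable.*

PROOF. Let $\|\vec y\|_K=\max_{\vec w\in K}\vec w\cdot\vec y$. Define
$$\Phi(\vec y)=\sup\mathbf E\Big[\Big\|\vec y+\sum_t\xi_ta_t\vec x_{j_t}\Big\|_K-\frac18\sum_ta_t^2\Big].$$
The supremum is over all finite sequences $(a_t,j_t)$ determined by the preceding signs, with no constraint on $A=\sum_ta_t^2$.

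For each integer $r$, group together the steps at which $a_1^2+\dots+a_t^2\in(4^{r-1},4^r]$. Conditionally on the past at its start, this group has expected norm at most $28\cdot2^r$, by (4.2). The group is empty unless $A>4^{r-1}$. Summing over $r$ gives $\mathbf E\|\sum_t\xi_ta_t\vec x_{j_t}\|_K\le112\,\mathbf E\sqrt A$. Hence $\Phi(\vec0)\le2\cdot112^2$.

The function $\Phi$ is finite, convex, 1-Lipschitz for $\|\cdot\|_K$, and at least $\|\vec y\|_K$. Prefixing one step shows that
$$\Phi(\vec y+a\vec x_j)+\Phi(\vec y-a\vec x_j)\le2\Phi(\vec y)+a^2/4.$$
So if $\vec v$ is a subgradient of $\Phi$ at $\vec y$, then $|\vec v\cdot\vec x_j|\le1$ and
$$\Phi(\vec y+a\vec x_j)\le\Phi(\vec y)+a\,\vec v\cdot\vec x_j+a^2/4.$$

The algorithm starts at $\vec y=\vec0$ and predicts with such a subgradient. After trial $t$ it adds $e_t\vec x_{j_t}$ to $\vec y$, where $e_t=\rho_t-\lambda_t$. For every $\vec w\in K$ and all real responses,
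$$\sum_te_t\,\vec w\cdot\vec x_{j_t}\le\Phi\Big(\sum_te_t\vec x_{j_t}\Big)\le\Phi(\vec0)+\sum_t(e_t\lambda_t+e_t^2/4).$$
Put $\nu_t=\rho_t-\vec w\cdot\vec x_{j_t}$. Then $\frac34\sum_te_t^2\le\Phi(\vec0)+\sum_te_t\nu_t$. Since $e_t\nu_t\le e_t^2/4+\nu_t^2$, we obtain
$$\sum_te_t^2\le224^2+2\sum_t\nu_t^2.$$
Rescaling by 224 completes the proof. □

## 5. Lower bounds

We first show that approximating the rows of $G$ requires much information about the row. In the next two lemmas, $k$ is large, $\sigma_i$ and $\omega$ are density matrices, and the $h_j$ are Hermitian matrices of norm at most 1. We assume that
$$|\operatorname{tr}(\sigma_ih_j)-G_{ij}|\le2\epsilon\quad\text{for all }i,j.\tag{5.1}$$
Put $D=\operatorname{avg}_iI(\sigma_i\|\omega)$ and $g_i=\operatorname{avg}_j(W_{ij}-1)h_j$. By property (b),
$$\|g_i\|\le3,\qquad\operatorname{avg}_i\operatorname{tr}(\sigma_ig_i)\ge14\epsilon.\tag{5.2}$$

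LEMMA 5.1. *If all the matrices are diagonal, then $D\ge ck$.*

PROOF. Write $g_i(y)$ for the $y$th diagonal entry of $g_i$. For each $y$, fewer than $e^{-c_1k}R$ rows have $g_i(y)>\epsilon$. Otherwise, averaging over these rows would contradict (c).

Choose $i$ uniformly. If $y$ is drawn independently from $\omega$, the event $g_i(y)>\epsilon$ has probability at most $e^{-c_1k}$. If $y$ is drawn from $\sigma_i$, let its probability be $P$. By (5.2), $14\epsilon\le\epsilon+3P$. The relative entropy between the two joint distributions is $D$. Restricting it to this event and its complement gives
$$D\ge Pc_1k-\ln2\ge4\epsilon c_1k-\ln2.\qquad\square$$

For general matrices we use moments. Matrix-valued Fourier analysis was applied to one-way communication by Ben-Aroya *et al.* (2008), and the estimate by pairings below follows Buchholz (2001).

LEMMA 5.2. *In general, $D\ge ck/\ln k$.*

PROOF. It suffices to derive a contradiction from $C_\epsilon(D/\epsilon+1)\le p$. All but a fraction $\epsilon$ of the rows have $I(\sigma_i\|\omega)\le D/\epsilon$. For those rows take $\tau_i$ from Lemma 2.5, and for the others take $\tau_i=\omega$. Then $\tau_i\preceq e^p\omega$ and $\operatorname{avg}_i\|\sigma_i-\tau_i\|_1\le3\epsilon$. By (5.2),
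$$\operatorname{avg}_i\operatorname{tr}(\tau_ig_i)\ge5\epsilon.\tag{5.3}$$
For even $q$ and Hermitian $Q_i$, which may be random, Jensen's inequality gives
$$|\mathbf E\operatorname{avg}_i\operatorname{tr}(\tau_iQ_i)|\le\big(\mathbf E\operatorname{avg}_i\operatorname{tr}(\tau_iQ_i^q)\big)^{1/q}\le\big(e^p\,\|\mathbf E\operatorname{avg}_iQ_i^q\|\big)^{1/q}.\tag{5.4}$$

Let $\hat h_T=\operatorname{avg}_j\chi_T(\vec z_j)h_j$ and $P_r(\vec u)=\sum_{|T|=r}\hat h_T\chi_T(\vec u)$. Then
$$g_i=\sum_{r=1}^p\theta^rP_r(\vec u_i)+\tilde g_i,\qquad\tilde g_i=\operatorname{avg}_j\tilde W_{ij}h_j.$$
Applying (e) to each coordinate of the vectors $h_j\vec y$ shows that $\operatorname{avg}_i\tilde g_i^2\preceq e^{-2p}\mathrm{Id}$. By (5.4) with $q=2$, the terms $\tilde g_i$ contribute at most $e^{-p/2}$ to (5.3).

Now fix $1\le r\le p$, and let $q=2\lfloor p/r\rfloor$, so that $p\le qr\le2p$. Color the $k^2$ coordinates independently and uniformly with $r$ colors. Let $Q$ be the part of $P_r$ whose sets $T$ contain one coordinate of each color, regarded as a multilinear polynomial. Let $\vec\gamma$ be a standard Gaussian vector, and let $\vec u|\vec\gamma|$ have coordinates $u_a|\gamma_a|$. Averaging over the coloring and $\vec\gamma$ gives
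$$P_r(\vec u)=\frac{r^r}{r!}\Big(\frac\pi2\Big)^{r/2}\mathbf E\,Q(\vec u|\vec\gamma|).\tag{5.5}$$
The factor in front is at most $4^r$.

Fix the coloring. For a set $J$ of colors, let $F_J$ be the following block matrix. A block row chooses one coordinate of each color in $J$, and a block column chooses one of each remaining color. The block is $\hat h_T$, where $T$ is the set of all chosen coordinates.

We claim that $\|F_J\|\le2$. Let $y=(y_A)$ and $y'=(y'_B)$ be block vectors of length 1. Put $y(\vec z)=\sum_Ay_A\chi_A(\vec z)$, and define $y'(\vec z)$ in the same way. Then
$$y^*F_Jy'=\operatorname{avg}_j\,y(\vec z_j)^*h_j\,y'(\vec z_j).$$
By (d), $\operatorname{avg}_j\|y(\vec z_j)\|_2^2\le1+k^{2p}e^{-k}\le2$, and likewise for $y'$. The claim follows from the Cauchy-Schwarz inequality.

Expand $\mathbf E\,Q(\vec\gamma)^q$ by Wick's formula. There is one term for each choice, for every color, of a pairing of the $q$ factors. This makes at most $q^{qr/2}$ terms. A term is the sum of $\hat h_{T_1}\cdots\hat h_{T_q}$ over all choices in which paired factors use the same coordinate of that color.

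Let $J_t$ be the set of colors in which factor $t$ is paired with an earlier factor. Up to reordering indices, the term is the matrix product $\prod_{t=1}^q(F_{J_t}\otimes\mathrm{Id})$. The identity in the $t$th factor acts on the coordinates shared by a factor before $t$ and a factor after $t$. Consequently,
$$\|\mathbf E\,Q(\vec\gamma)^q\|\le2^qq^{qr/2}.$$

If $\vec u$ is uniform on the cube, then $\vec u|\vec\gamma|$ is standard Gaussian. We compare this with a uniformly chosen $\vec u_i$. The expansion of $Q^q$ has at most $k^{4p}$ monomials, with coefficients of norm at most 1. In each monomial, the factor involving $|\vec\gamma|$ has mean at most $(qr)^{qr/2}\le k^p$. By (d), the mean of the factor involving $\vec u$ changes by at most $e^{-k}$. Since $k^{5p}e^{-k}\le1$,
$$\|\mathbf E_{\vec\gamma}\operatorname{avg}_iQ(\vec u_i|\vec\gamma|)^q\|\le2^qq^{qr/2}+1\le3^qq^{qr/2}.$$

By (5.4), (5.5) and $p/q\le r$, the terms $\theta^rP_r(\vec u_i)$ contribute at most
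$$\theta^r4^re^r\cdot3q^{r/2}\le3\big(4e\sqrt{2p/k}\big)^r$$
to (5.3). Summing over $r$, the left side of (5.3) is $O(\sqrt{p/k})+e^{-p/2}$. This tends to 0 with $k$, a contradiction. □

We can now prove the main result.

THEOREM 5.3. *There are absolute constants $c,\epsilon_0,d_0>0$ such that the following holds for all $d\ge d_0$ and $1\le\ell\le d$. There is an $\ell$-learnable class $\mathcal F$, linear in $d$ variables and with a convex symmetric set of coefficient vectors, such that*

*(i) every diagonal representation of $\mathcal F$ with error at most $\epsilon_0$ has cost at least $c\sqrt{\ell d}$;*

*(ii) every representation of $\mathcal F$ with error at most $\epsilon_0$ has cost at least $c\sqrt{\ell d}/\ln d$.*

*In particular, every $\alpha$-reduction of $\mathcal F$ to weighted averages has $\alpha^2(\ln n-\kappa)\ge c\sqrt{\ell d}$.*

PROOF. Let the integer $k_0$ be such that the preceding results hold for $k\ge k_0$. Put
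$$d_0=k_0^2,\qquad\epsilon_0=\epsilon/224,\qquad m=\min(\lfloor\ell\rfloor,\lfloor d/k_0^2\rfloor),\qquad k=\lfloor\sqrt{d/m}\rfloor.$$
Then $k\ge k_0$, $mk^2\le d$ and $mk\ge c\sqrt{\ell d}$. Place $m$ copies of the instances $\vec x_j$ in disjoint blocks of coordinates of $\mathbf R^d$. Let $\mathcal F$ have coefficient set $(K/224)^m$, padded with zeros. Running the algorithm of Theorem 4.4 separately on each block gives loss at most $m+2N\le\ell+2N$.

Consider a representation with error at most $\epsilon_0$. Multiply the functions, $\alpha$ and $b$ by 224. The error is now at most $\epsilon$. Denote the new cost by $\Lambda$; it differs from the old one by a constant factor. By (b), some $|G_{ij}|$ exceeds $6\epsilon$. Both $G_{ij}$ and $-G_{ij}$ must be approximated at the same instance, so $\alpha\ge\epsilon$.

Apply Lemma 2.6 to the targets $(\vec u_{i_1},\dots,\vec u_{i_m})$. It gives a block $a$ with
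$$\operatorname{avg}_iI(\mu^a_i\|\bar\mu)\le\frac{\Lambda}{\alpha^2m}.$$
Let $\phi_j$ be the transformed $j$th instance of that block. By linearity, $|\alpha\operatorname{tr}(\mu^a_i\phi_j)+b-G_{ij}|\le\epsilon$.

Let $t=\lceil\alpha^2/\epsilon^2\rceil\le2\alpha^2/\epsilon^2$. Let $\sigma_i$ and $\omega$ be the $t$-fold tensor powers of $\mu^a_i$ and $\bar\mu$. Average the $t$ copies of $\alpha\phi_j+b\,\mathrm{Id}$ that act on the separate tensor factors. Under $\sigma_i$, the spectral distribution of this average has mean within $\epsilon$ of $G_{ij}$ and variance at most $\alpha^2/t\le\epsilon^2$. Let $h_j$ be the average with its eigenvalues clipped to $[-1,1]$. Clipping does not move an eigenvalue away from $G_{ij}$, so (5.1) holds. Moreover,
$$D\le\frac{t\Lambda}{\alpha^2m}\le\frac{2\Lambda}{\epsilon^2m}.$$
All these operations preserve diagonal matrices. Lemma 5.1 gives $\Lambda\ge cmk$ in the diagonal case, and Lemma 5.2 gives $\Lambda\ge cmk/\ln k$ in general. □

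Finally we pass from the cost of a representation to the loss that an algorithm actually incurs. The adversary presents counterexamples until none remain, as in Aaronson (2005). We do not assume that the transformation represents the class.

THEOREM 5.4. *Let $\mathcal F$ be the class of Theorem 5.3. For every transformation and all initial weights,*

*(i) $A_\delta$, whenever it is defined, has $L_{A_\delta}(\mathcal F,0)\ge c\delta^2\sqrt{\ell d}$;*

*(ii) the exponentiated gradient algorithm with learning rates in $[0,\eta]$ has worst case noise-free loss at least $c\sqrt{\ell d}/\eta$;*

*(iii) the matrix rule with learning rates in $[0,\eta]$ has worst case noise-free loss at least $c\sqrt{\ell d}/(\eta\ln d)$.*

PROOF. Let $L$ be the worst case noise-free loss, and assume that it is finite. Fix $f\in\mathcal F$. As long as the current hypothesis errs by more than $\epsilon_0$ on some instance, present that instance with the correct response. This process stops because $L$ is finite. Let $\mu_f$ be the final weights. Together with the initial weights $V_1$, the $\mu_f$ form a representation with error at most $\epsilon_0$.

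In transformed units, let $e_t=\rho_t-\lambda_t$ and $y_t=\operatorname{tr}(\mu_f\phi(x_t))$. Then $\alpha^2\sum_te_t^2\le L$. Also $|y_t-\rho_t|\le\epsilon_0/\alpha<|e_t|$, so $|y_t-\lambda_t|\le2|e_t|$.

For the matrix rule and any density matrix $\mu$,
$$I(\mu\|V_t)-I(\mu\|V_{t+1})=\eta_te_t\operatorname{tr}(\mu\phi(x_t))-\ln Z_t.$$
Taking $\mu=V_t$ shows that $\ln Z_t\ge\eta_te_t\lambda_t$. For $\mu=\mu_f$, the difference is therefore at most $\eta_te_t(y_t-\lambda_t)\le2\eta e_t^2$. Summing over the trials gives $\alpha^2I(\mu_f\|V_1)\le2\eta L$. Parts (ii) and (iii) follow from Theorem 5.3.

For $A_\delta$, write $z'=(z+\delta)/(1+2\delta)$. The update multiplies the weight of a variable with value $z$ by a factor between $\beta_t^{z'}$ and $1+(\beta_t-1)z'$, and then normalizes. The proof of Lemma 3.1 of LLW shows that
$$|\ln\beta_t|\le\frac{(1+2\delta)|e_t|}{\delta(1+\delta)}.$$
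By Jensen's inequality and then Hoeffding's lemma,
$$\begin{aligned}I(\mu_f\|V_t)-I(\mu_f\|V_{t+1})&\le\ln\big(1+(\beta_t-1)y_t'\big)-\lambda_t'\ln\beta_t\\&\le(y_t'-\lambda_t')\ln\beta_t+\tfrac18\ln^2\beta_t\le3e_t^2/\delta^2.\end{aligned}$$
The representation is diagonal and has cost at most $3L/\delta^2$. This proves (i). □

## 6. Conclusion

With the best choice of derived variables, the E-rule loses a factor of order $\sqrt{d/\ell}$ on the worst $\ell$-learnable class in $d$ variables. Neither its entropy bound nor its noise-free loss for fixed $\delta$ can be improved on that class. Allowing matrix features saves at most a factor of $\log d$ in the worst case, and we do not know whether this saving is possible.

The bounds of Theorem 5.4 weaken as $\delta$ tends to 0 or as the learning rate grows. They rule out the constant settings used in the standard noise-tolerant analyses, but they do not rule out arbitrarily aggressive updates.

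Our results concern loss and not running time. The reduction of Theorem 3.3 may use exponentially many variables in $|X|$, and we have no efficient implementation of the algorithm of Theorem 4.4. It would be interesting to find an explicit class with the same gap that can also be learned efficiently.
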